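# Corridor constraints with singular controls: Mean-field infeasibility, logarithmic cost and a second-order dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner must keep $N$ diffusing agents in a bounded convex polytope around their empirical mean, using nondecreasing singular controls with a positive linear cost. The volatility and control matrices are constant and invertible, and the remaining data are bounded on the corridor. The associated mean-field control problem has no admissible control, whereas every finite problem has one. We prove that the optimal cost per agent on $[0,T]$ is $T\Lambda\log N+O(\log\log N)$, where $\Lambda>0$ is the value of an explicit linear program. The remainder is always at least $T\Lambda\log\log\log N-O(1)$. It has exact order $\log\log N$ whenever an algebraic balance condition on the binding walls fails. If the condition holds and these walls are nondegenerate, the remainder is $o(\log\log N)$. For nondegenerate walls in the plane, balance means that the control cone contains the bisector of the binding corner in the metric of the noise.

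## 1 Introduction

Mean-field control (MFC) replaces a large cooperative population by one controlled McKean–Vlasov equation. Without constraints, this step is justified by the limit theory of [13] and [10]; see [15] for recent sharp rates. Constraints on the law are treated in [11], and [8] proves a mean-field limit for drift control under such a constraint.

Singular controls can displace the state instantaneously. We refer to [5] for singular control under state constraints and to [1, 9] for mean-field models. Bo, Wang and Yu [3] combine singular controls with almost sure constraints on the state and its law. They assume that an admissible control exists. Their application is an interbank model whose reserves must stay in a corridor around a multiple of the mean, and they leave open the relation with the $N$-player problem.

This paper starts from a feature of that framework. The controls in [3] are nondecreasing, and condition (B6) there makes the control matrix injective. Some displacements therefore cannot be undone. With nondegenerate noise and bounded drift, a bounded corridor then admits no control at all. This applies to the interbank model. A finite population, however, has an option that the limit lacks: when one agent runs ahead, the planner can push the others after it and so move the corridor. We ask what this costs.

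The closest results known to us do not optimize over dynamic controls. The maximum of $N$ independent stationary Brownian queues with drift $-v$ is about $\sigma^2\log N/(2v)$. This fact is used in [14] to choose static capacities, and it suggests our leading term in dimension one. An iterated logarithm appears in the speed of the front model of Brunet and Derrida [4], analysed further in [6]. From these works we borrow the use of a sum of exponentials to locate a front, and the role of logarithmically divergent sums. Baker, Hambly and Jettkant [2] study particles reflected at a floor that rises with the average push. At their critical parameter the reverse of our phenomenon occurs: the finite system breaks down while the limit can survive.

The first contribution is the growth rate of the optimal cost per agent $V_N$. Suppose that the corridor is a compact convex polytope, the volatility and control matrices are constant and invertible, and the other data are bounded (Assumption 1). Theorem 4.5 shows, in every dimension, that
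$$
T\Lambda(\log N+\log\log\log N)-C\le V_N\le T\Lambda\log N+C\log\log N, \tag{1.1}
$$
where $\Lambda$ is the value of the linear program (2.3). The lower bound holds over all adapted controls. The upper bound uses a rule in which each agent periodically corrects half of its outstanding displacement.

The second contribution is a criterion for the presence of the $\log\log N$ term. An agent running toward one wall forces a push of the whole population. Since the control directions are restricted, this push may also advance the population toward another wall, where it produces later runaways. A balance condition (Definition 2.2) determines the strength of this feedback. If it fails, the remainder $V_N-T\Lambda\log N$ has exact order $\log\log N$. If it holds and the binding walls are nondegenerate (Assumption 2), the remainder is $o(\log\log N)$. This is Theorem 5.4. Example 5.6 exhibits the transition in a family with constant $\Lambda$.

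The third contribution concerns the interbank model of [3], started from zero reserves and with a positive control cost (Proposition 5.7). If its corridor is centred at the mean, the lower bound in (1.1) is exact up to $O(1)$. If it is centred at $\kappa$ times the mean, with $0<\kappa<1$, it can be maintained only for a time of order $1/\log N$, and we find the constant.

Section 2 states the problem and the assumptions. Section 3 proves infeasibility and the upper bound, and Section 4 proves the lower bound. Section 5 contains the dichotomy and the application. Several auxiliary proofs are deferred to the Appendix.

**Notations.**

| Symbol | Meaning |
|---|---|
| $\bar X$ | the average $N^{-1}\sum_iX^i$ |
| $K^*$ | the dual cone $\{p:p\cdot x\ge0\text{ for all }x\in K\}$ |
| $D^\circ$ | the polar set $\{p:p\cdot x\le1\text{ for all }x\in D\}$ |
| $C,c$ | positive constants independent of $N$, of time and of the control |
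| $x\asymp y$ | $cy\le x\le Cy$ |

All estimates are for sufficiently large $N$.

## 2 Problem Formulation

### 2.1 Singular control in a corridor

Fix $T>0$ and a filtered probability space satisfying the usual conditions. Let $(W^1,\dots,W^N)$ be a standard Brownian motion for this filtration, with each $W^i$ valued in $\mathbb R^n$. Agent $i$ has the state
$$
X^i_t=\xi^i+\int_0^tb(s,X^i_s,\mu^N_s,\alpha^i_s)\,ds+\sigma W^i_t+G\zeta^i_t,
\qquad \mu^N_t=\frac1N\sum_i\delta_{X^i_t}. \tag{2.1}
$$
The regular control $\alpha^i$ is progressively measurable with values in a nonempty Borel subset of a Euclidean space. The singular control $\zeta^i$ is adapted, càdlàg, integrable, $\mathbb R^n_+$-valued and componentwise nondecreasing.

A solution $(X^i,\alpha^i,\zeta^i)_{i\le N}$ of (2.1) is *admissible* if, almost surely,
$$
X^i_t-\bar X_t\in D\qquad\text{for all } i\le N,\ t\le T. \tag{2.2}
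$$
The value is the infimum over admissible solutions,
$$
V_N=\inf\frac1N\sum_i\mathbb E\Big[\int_0^Tf(t,X^i_t,\mu^N_t,\alpha^i_t)\,dt+g(X^i_T,\mu^N_T)+\gamma\cdot\zeta^i_T\Big].
$$
The associated MFC problem has a single agent, with $\mathcal L(X_t)$ and $\mathbb E[X_t]$ in place of $\mu^N_t$ and $\bar X_t$.

### 2.2 Standing assumptions

**Assumption 1.**

- (A1) The matrices $\sigma,G\in\mathbb R^{n\times n}$ are invertible, and $\gamma\in(0,\infty)^n$.
- (A2) $D$ is a compact convex polytope with $0$ in its interior.
- (A3) The $\xi^i$ are $\mathcal F_0$-measurable and $b,f,g$ are Borel. There is $M$, independent of $N$, such that $|\xi^i|\le M$, and $|b|,|f|,|g|\le M$ whenever $x$ and the support of $\mu$ lie in $\int y\,\mu(dy)+D$.

Assumption 1 is in force unless stated otherwise. If $G$ were injective but not onto, even two agents could not satisfy (2.2), because part of the noise would be uncontrolled.

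Put $K=G\mathbb R^n_+$ and $q=(G^{-1})^\top\gamma\in\operatorname{int}K^*$. Let $p_0=0,p_1,\dots,p_d$ be the vertices of the polytope $D^\circ\cap K^*$. Define
$$
\rho(x)=\max_{p\in D^\circ}p\cdot x,\qquad r(x)=\max_{0\le j\le d}p_j\cdot x,\qquad a_j=|\sigma^\top p_j|^2 .
$$
Then $D=\{\rho\le1\}$, $\rho$ is sublinear, and $\rho(x)\asymp|x|$. The constant in (1.1) is
$$
\Lambda=\min\{q\cdot v:\ v\in\mathbb R^n,\ p_j\cdot v\ge a_j/2\ \text{ for }1\le j\le d\}. \tag{2.3}
$$

**Lemma 2.1.**

(i) There is a Borel map $\Pi:\mathbb R^n\to K$ with $\rho(x+\Pi(x))=r(x)$.

(ii) We have $\Lambda>0$. Let $I$ be the set of constraints in (2.3) that are tight at every minimizer. There are a minimizer $v\in\operatorname{int}K$ and numbers $\lambda_j>0$, $j\in I$, such that $q=\sum_{j\in I}\lambda_jp_j$ and the constraints outside $I$ are strict at $v$.

*Proof.* The minimax theorem gives $\inf_{y\in K}\rho(x+y)=r(x)$. The infimum is attained by coercivity, and we take the minimizer of least norm.

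The $p_j$ generate $K^*$, so every feasible point of (2.3) lies in $\operatorname{int}K$. Large multiples of any point of $\operatorname{int}K$ are feasible. The minimum is therefore attained and positive. By the Goldman–Tucker theorem [12], a solvable linear program has an optimal primal–dual pair in which each inequality has either positive slack or a positive multiplier. This gives (ii). ∎

We fix this $v$ and call $p_j$, $j\in I$, the *binding walls*. Write
$$
\psi(p)=\tfrac12|\sigma^\top p|^2-p\cdot v .
$$
Then $\psi(p_j)=0$ for $j\in I\cup\{0\}$, and $\psi(p_j)<0$ for the other vertices.

**Definition 2.2.** The problem is *balanced* if, for all $\theta,\eta\in\mathbb R^I_+$ with $\sum_j\theta_j=1$,
$$
\sum_{j\in I}(\theta_j-\eta_j)p_j\in K^*
\quad\Longrightarrow\quad
\sum_{j\in I}a_j\max(\eta_j,\eta_j^2)\le\sum_{j\in I}a_j\theta_j. \tag{2.4}
$$

Pairing the left side with $v$ shows that (2.4) always holds when all $\eta_j\le1$. Lemma 5.2 explains the dynamical meaning of the condition. The next assumption is used only in Section 5.

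**Assumption 2.** The vectors $(p_j)_{j\in I}$ form a basis of $\mathbb R^n$ and lie in $\operatorname{int}K^*$.

## 3 Infeasibility and the Upper Bound

### 3.1 Infeasibility and rescaling

**Proposition 3.1.** The MFC problem has no admissible control, even if the constraint is imposed only $dt\times d\mathbb P$-almost everywhere.

*Proof.* Take $p\in K^*\setminus\{0\}$. For $t>0$, the variable $p\cdot X_t\ge p\cdot\sigma W_t-C$ is not essentially bounded above. For almost every $t$, however, the constraint bounds it by $p\cdot\mathbb E[X_t]+C$. ∎

We study the finite problem on a magnified scale. For a large parameter $H$, set
$$
L=\log H,\qquad S=TH^2,\qquad B^i_t=\sigma W^i_t-tv .
$$
From now on $W^i_t$ denotes the rescaled Brownian motion $HW^i_{t/H^2}$, and the filtration is rescaled accordingly. Note that $\mathbb E e^{p\cdot B^i_t}=e^{t\psi(p)}$.

A *scaled control* is a family of adapted càdlàg processes $U^i$ such that $U^i-B^i$ has its initial value and all its increments in $K$. It is *admissible* if it is integrable and $\rho(U^i_t-\bar U_t)\le H$ for all $i$ and $t\le S$. The next two lemmas are proved in the Appendix.

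**Lemma 3.2.** Replacing $b,f,g,\xi^i$ by zero changes $V_N$ by $O(1)$. Moreover, uniformly in $H$ and $N$,
$$
V_N=T\Lambda H+H^{-1}\inf q\cdot\mathbb E[\bar U_S]+O(1), \tag{3.1}
$$
where the infimum is over admissible scaled controls.

**Lemma 3.3.** The value $V_N$ is finite for every $N$. Let $H\ge\log N$. Suppose that some scaled control satisfies, with probability at least $1-H^{-2}$,
$$
\rho(U^i_t-\bar U_t)\le H\quad\text{and}\quad q\cdot\bar U_t\le CH
\qquad\text{for all } i\le N,\ t\le S. \tag{3.2}
$$
Then $V_N\le T\Lambda H+O(1)$.

### 3.2 The halving rule

**Lemma 3.4.** A single agent has a scaled control, adapted to its own noise, such that $\mathbb E\sup_{t\le S}e^{\rho(U_t)}\le H^C$.

*Proof.* Since $\psi$ is strictly convex, there is $c_1>0$ with $\psi((p_j+p_l)/2)\le-c_1$ for $0\le j<l\le d$. Let $\tau=2L/c_1$ and $\Delta_k=B_{(k+1)\tau}-B_{k\tau}$. Define
$$
z_0=0,\qquad z_{k+1}=\tfrac12(z_k+\Delta_k),\qquad y_k=\sum_{l\le k}r(z_l).
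$$
At time $k\tau$, push the agent by $\Pi(z_k)$. Since $B_{k\tau}=z_k+\sum_{l\le k}z_l$, Lemma 2.1(i) gives
$$
\rho(U_{k\tau})\le y_k+\rho(z_k).
$$

Let $Q(z)=\sum_{j=0}^de^{p_j\cdot z}\ge e^{r(z)}$ and $M_k=e^{y_k}Q(z_k)$. Then
$$
M_{k+1}\le e^{y_k}Q(z_{k+1})^2=e^{y_k}\sum_{j,l}e^{(p_j+p_l)\cdot(z_k+\Delta_k)/2}.
$$
Integrating out $\Delta_k$ gives a factor at most $1$ in the diagonal terms and at most $H^{-2}$ in the others. Hence $\mathbb EM_{k+1}\le(1+dH^{-2})\mathbb EM_k$, and so $\mathbb EM_k\le C$ for $k\tau\le S$.

Next put $E_k=\mathbb Ee^{y_k+\rho(z_k)}$. By homogeneity,
$$
y_{k+1}+\rho(z_{k+1})=\tfrac12\big(y_k+r(z_k+\Delta_k)\big)+\tfrac12\big(y_k+\rho(z_k+\Delta_k)\big).
$$
We have $\mathbb E\sup_{t\le\tau}e^{\rho(B_t)}\le H^C$. The Cauchy–Schwarz inequality thus gives $E_{k+1}^2\le H^C\,\mathbb E[M_k]\,E_k$. By induction, $E_k$ is bounded by a fixed power of $H$. Adding the motion between pushes and summing over $k$ completes the proof. ∎

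**Theorem 3.5.** Under Assumption 1, $V_N\le T\Lambda\log N+C\log\log N$.

*Proof.* Apply Lemma 3.4 to every agent. By Markov's inequality, with probability at least $1-H^{-2}$,
$$
\frac1N\sum_i\sup_{t\le S}e^{\rho(U^i_t)}\le H^{C}.
$$
On this event $\rho(U^i_t)\le\log N+CL$, and Jensen's inequality gives $|\bar U_t|\le CL$. Hence (3.2) holds for $H=\log N+C'\log\log N$ with $C'$ large, and Lemma 3.3 applies. ∎

## 4 The Lower Bound over All Controls

In this section and in Section 5.1, define $H$ by $Ne^{-H}=1/L$. Thus
$$
H=\log N+\log\log\log N+o(1).
$$
Put $R=\lfloor\sqrt H\rfloor$ and $\Delta=2H+R$. Fix an admissible scaled control and $j\in I$, and set
$$
Y^i_t=p_j\cdot U^i_{t/a_j},\qquad \beta^i_t=p_j\cdot B^i_{t/a_j}.
$$
We use the same time change for the filtration. The $\beta^i$ are independent Brownian motions with unit variance and drift $-1/2$, and $\beta$ denotes a generic copy. Each $Y^i-\beta^i$ is nonnegative and nondecreasing, and $Y^i_t\le\bar Y_t+H$.

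We locate the population by a truncated version of the front position in [4]. Let $\phi(y)=\int_{-\infty}^ye^{x\wedge R}dx$, and define $\ell_t$ by
$$
\frac1N\sum_i\phi(Y^i_t-\ell_t)=1 .
$$
Since $\phi$ is convex and increasing with $\phi(0)=1$,
$$
\bar Y_t\le\ell_t\le\bar Y_t+H. \tag{4.1}
$$

Fix $s\in[0,a_jS-\Delta]$. A *grid* is a deterministic sequence $s+2H\le t_0<\dots<t_\nu=s+\Delta$ with gaps at least one. The *unit grid* has $\nu=R$. With $o_s=\ell_s-\log(RL)$, put
$$
m(t)=\bar Y_t-o_s,\qquad Z^i(t)=Y^i_t-H-o_s .
$$
The constraint gives $m(t)\ge\max_iZ^i(t)$.

We will show that outlying agents force $m$ upward on a grid, and that this in turn raises $\ell$. The following occupation estimate is proved in the Appendix.

**Lemma 4.1.** Let $\mathbb T\subset[0,\infty)$ have gaps at least one, and let $x:\mathbb T\to\mathbb R$ be $\frac14$-Lipschitz. With a universal constant $C$, for every interval $A$ of length one,
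$$
\sum_{t\in\mathbb T}\mathbb E\big[e^{\beta_t};\ \beta_t-x(t)\in A\big]\le C,
\qquad
\sum_{t\in\mathbb T}e^{x(t)}\,\mathbb P(\beta_t>x(t))\le C .
$$

**Lemma 4.2.**

(i) Fix $\delta\in(0,1/4]$ and a grid. With probability $1-o(H^{-2})$, at each grid point at least $|I|$ agents satisfy $Z^i(t_k)\ge-\delta L$.

(ii) For the unit grid, $\sum_ke^{m(t_k)\wedge L}\ge cRL$ with probability $1-O(R^{-1/2})$.

*Proof.* Condition on $\mathcal F_s$. Let $y_i=\log\phi(Y^i_s-\ell_s)\le Y^i_s-\ell_s$. Then $\sum_ie^{y_i}=N$, and $y_i\le\log\phi(H)\le2R$. Discard the agents with $y_i<-1$. The remaining ones satisfy $N/2\le\sum_ie^{y_i}\le N$. The processes
$$
\hat Z^i_k=y_i+\beta^i_{t_k}-\beta^i_s-H+\log(RL)\le Z^i(t_k)
$$
are independent over $i$.

The density of $\beta_t$ at $x$ is $e^{-x}(2\pi t)^{-1/2}e^{-(x-t/2)^2/(2t)}$. Since $t_k-s\in[2H,2H+R]$, the density of $\hat Z^i_k$ at $z$ is at most $Ce^{y_i-z}/N$ everywhere, and at least $ce^{y_i-z}/N$ for $|z|\le R$. Therefore
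$$
\sum_i\mathbb P(\hat Z^i_k\ge z)\asymp e^{-z}\qquad\text{for }|z|\le L .
$$
Taking $z=-\delta L$ and using the Chernoff bound proves (i).

For (ii), let $0\le z\le\frac12\log R$ and $\chi_k(z)=\mathbf 1\{\max_i\hat Z^i_k\ge z\}$. Then $\mathbb E\chi_k(z)\ge ce^{-z}$. Numbers in $[0,1]$ satisfy $\prod x_i-\prod x_i'\le\sum(x_i-x_i')^+$. Applying this to the complementary events gives, for $k\le l$,
$$
\begin{aligned}
\operatorname{Cov}(\chi_k(z),\chi_l(z))
&\le\sum_i\mathbb P(\hat Z^i_k\ge z,\ \hat Z^i_l\ge z)\\
&\le\sum_i\mathbb E\big[e^{(\hat Z^i_l-z)/2};\ \hat Z^i_k\ge z\big]\le Ce^{-z-(l-k)/8}.
\end{aligned}
$$
Hence $\operatorname{Var}\sum_k\chi_k(z)\le CRe^{-z}$. The variable
$$
\int_0^{\frac12\log R}e^z\sum_k\chi_k(z)\,dz
$$
is at most $\sum_ke^{m(t_k)\wedge L}$. Its mean is at least $cRL$, and its standard deviation is at most $CR^{3/4}$ by Minkowski's inequality. Chebyshev's inequality proves (ii). ∎

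The next estimate holds however the planner distributes the pushes among the agents.

**Lemma 4.3.** For each grid, with probability $1-o(H^{-2})$,
$$
\ell_{s+\Delta}-\ell_s\ge\log\Big(\frac1{RL}\sum_ke^{m(t_k)\wedge L}\Big)-C .
$$

*Proof.* Put $\hat Y^i_k=Y^i_{t_k}-o_s+L$. A *profile* is a set $J\subset\{0,\dots,\nu\}$ together with integers $x_k\in[0,2L]$, $k\in J$, such that $|x_k-x_l|\le|t_k-t_l|/4$. For a deterministic profile, define
$$
F_k(y)=\sum_{l\in J,\,l\ge k}e^{x_l}\,\mathbb E(y+\beta_{t_l-t_k}-x_l)^+,
\qquad
\Phi_k(y)=\mathbb E\phi(y+\beta_{t_\nu-t_k}).
$$
Lemma 4.1 gives $F_k'(y)\le\min\{Ce^y,(R+1)H^2\}$.

The weight $e^{\beta_t}$ changes the drift to $+1/2$. Since $t_\nu-t_k\le R$, this shows that $\Phi_k'(y)\ge e^y/2$ for $y\le R/2$. By monotonicity, $\Phi_k'(y)\ge\frac12e^{y\wedge(R/2)}$ for all $y$. Hence, for a universal $C_1$, the function $\Psi_k=C_1\Phi_k-F_k$ is nondecreasing and $C_1e^R$-Lipschitz. It vanishes at $-\infty$, so it is nonnegative. Moreover,
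$$
\mathbb E\Psi_{k+1}(y+\beta_{t_{k+1}-t_k})=\Psi_k(y)+\mathbf 1_J(k)e^{x_k}(y-x_k)^+ .
$$

Because $\hat Y^i_{k+1}\ge\hat Y^i_k+\beta^i_{t_{k+1}}-\beta^i_{t_k}$, it follows that
$$
\Psi_{k+1}(\hat Y^i_{k+1})\ge\Psi_k(\hat Y^i_k)+\mathbf 1_J(k)e^{x_k}(\hat Y^i_k-x_k)^++\epsilon^i_k .
$$
Given $\mathcal F_{t_k}$, the $\epsilon^i_k$ are centred and independent over $i$, with variances at most $C_1^2e^{2R}(t_{k+1}-t_k)$. Summing over $k$ and averaging over $i$ yields
$$
\frac{C_1}N\sum_i\phi(\hat Y^i_\nu)\ge\sum_{k\in J}e^{x_k}\big(m(t_k)+L-x_k\big)^++\mathcal E,
\qquad \mathbb E\mathcal E^2\le\frac{CRe^{2R}}N. \tag{4.2}
$$
There are at most $(2L+2)^{R+1}=N^{o(1)}$ profiles. Thus $|\mathcal E|\le1$ for all profiles simultaneously, outside an event of probability at most $N^{-1+o(1)}$.

We may now choose the profile after observing the path. By Lemma 4.2(i), we may assume that $m(t_k)\ge-L/4$ for all $k$. Take
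$$
x_k=\lfloor (m(t_k)\wedge L)+L\rfloor-1\in[L/2,2L],
\qquad
J=\{k:\ x_k\ge x_l-|t_k-t_l|/4\text{ for all }l\}.
$$
Restricted to $J$, this is a profile. For each $k$, any maximizer $l$ of $x_l-|t_k-t_l|/4$ belongs to $J$ by the triangle inequality, and $x_k\le x_l-|t_k-t_l|/4$. Hence $\sum_ke^{x_k}\le C\sum_{l\in J}e^{x_l}$.

By (4.2), $N^{-1}\sum_i\phi(\hat Y^i_\nu)\ge e^y$, where $y=\log(c\sum_ke^{x_k})\ge0$. Since $\phi(\cdot-y)\ge e^{-y}\phi$, we obtain $\ell_{s+\Delta}\ge o_s-L+y$. This is the claim. ∎

We now display the dependence on $j$ and return to the time scale of $U$. For $\Delta/a_j\le t\le S$, put
$$
g_j(t)=\ell^j_{a_jt}-\ell^j_{a_jt-\Delta}.
$$

**Lemma 4.4.** Every admissible scaled control satisfies
$$
q\cdot\mathbb E[\bar U_S]\ge-CH+\frac cH\sum_{j\in I}\int_{S/2}^S\mathbb E[g_j(t)^+]\,dt .
$$

*Proof.* Use Lemmas 4.2 and 4.3 with the unit grid. They give $g_j(t)\ge-C$ outside an event of probability $O(R^{-1/2})$, and $g_j(t)\ge-L$ outside an event of probability $o(H^{-2})$. By (4.1), we always have $\ell_{s+\Delta}-\ell_s\ge\bar\beta_{s+\Delta}-\bar\beta_s-H$, so $\|g_j(t)^-\|_{L^2}\le CH$. Together these bounds show that $\mathbb E[g_j(t)^-]\le C$.

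The function $t\mapsto\mathbb E\bar Y_t+t/2$ is nonnegative and nondecreasing. Using (4.1) again,
$$
a_j\int_{\Delta/a_j}^S\mathbb Eg_j(t)\,dt
=\int_{a_jS-\Delta}^{a_jS}\mathbb E\ell^j_t\,dt-\int_0^\Delta\mathbb E\ell^j_t\,dt
\le\Delta\big(p_j\cdot\mathbb E\bar U_S+CH\big).
$$
Multiply by $\lambda_j/\Delta$ and sum over $j\in I$. ∎

Combining (3.1), Theorem 3.5 and Lemma 4.4 proves the main result of this section.

**Theorem 4.5.** Under Assumption 1, for all large $N$,
$$
T\Lambda(\log N+\log\log\log N)-C\le V_N\le T\Lambda\log N+C\log\log N .
$$

## 5 The Second-Order Dichotomy

### 5.1 Unbalanced problems

**Lemma 5.1.** If the problem is not balanced, then $V_N\ge T\Lambda\log N+c\log\log N$.

*Proof.* By (3.1) and Lemma 4.4, it suffices to show that $\max_{j\in I}g_j(t)\ge cL$ with probability tending to one, uniformly in $t\in[S/2,S]$ and in the control.

Let $(\theta,\eta)$ violate (2.4), and put $\pi=\sum_j(\theta_j-\eta_j)p_j\in K^*$. The set $I_+=\{j:\eta_j>1\}$ is nonempty. Define
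$$
A=\frac12\sum_{j\in I_+}a_j\eta_j^2,\qquad
\epsilon=\frac14\sum_{j\in I}a_j\big(\max(\eta_j,\eta_j^2)-\theta_j\big)>0,\qquad
\tau=\frac L{2(A+\epsilon)} .
$$
Let $\nu=\lfloor R/(\tau\max_ja_j)\rfloor\asymp R/L$ and $s_k=t-(\nu-k)\tau$ for $0\le k\le\nu$. For each $j\in I$, the times $a_js_k$ form a grid with $s=a_jt-\Delta$. Write $m_{j,k}$ and $Z^i_{j,k}$ for the corresponding values of $m$ and $Z^i$.

Fix a small $\delta\in(0,1/4]$. Call $k<\nu$ *calm* if $|m_{j,k}|\le\delta L$ for all $j\in I$. At time $s_k$, choose distinct agents $i_j$, $j\in I_+$, in turn, each maximizing $Z^i_{j,k}$ among those not yet chosen. Call $k$ a *burst* if
$$
p_j\cdot\sigma\big(W^{i_j}_{s_{k+1}}-W^{i_j}_{s_k}\big)\ge\eta_ja_j\tau
\qquad\text{for all } j\in I_+ .
$$
Calmness is $\mathcal F_{s_k}$-measurable. Given $\mathcal F_{s_k}$, a burst has the deterministic probability
$$
e^{-A\tau+O(\log L)}=H^{-1/2}e^{\epsilon\tau+O(\log L)} .
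$$
The product of this number with $\nu$ tends to infinity. So, with probability tending to one, either fewer than $\nu/2$ indices are calm or some calm index is a burst.

We may also assume that the conclusions of Lemmas 4.2(i) and 4.3 hold for all $j\in I$, and that $\sup_{s\le S}|\pi\cdot\sigma\bar W_s|\le1/2$. In particular, all $m_{j,k}\ge-\delta L$.

Suppose first that fewer than $\nu/2$ indices are calm. Then, for some $j$, at least $cR/L$ indices satisfy $m_{j,k}>\delta L$. Lemma 4.3 gives $g_j(t)\ge\delta L-O(\log L)$.

Suppose next that $k$ is a calm burst. The constraint forces
$$
m_{j,k+1}\ge(\eta_j-\tfrac12)a_j\tau-\delta L\qquad\text{for } j\in I_+ .
$$
Since $\pi\in K^*$, we also have $\pi\cdot(\bar U_{s_{k+1}}-\bar U_{s_k})\ge-\tau\,\pi\cdot v-1$. Therefore
$$
\begin{aligned}
\sum_{j\in I}\theta_jm_{j,k+1}
&\ge\tau\sum_{j\in I_+}a_j\eta_j(\eta_j-\tfrac12)-\frac\tau2\sum_{j\in I}a_j(\theta_j-\eta_j)-C\delta L-1\\
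&=(A+2\epsilon)\tau-C\delta L-1=\frac L2+\epsilon\tau-C\delta L-1,
\end{aligned}
$$
where $C$ does not depend on $\delta$. For $\delta$ small enough, some $j$ satisfies $m_{j,k+1}\ge(\frac12+\delta)L$. Lemma 4.3 again gives $g_j(t)\ge\delta L-O(\log L)$. ∎

### 5.2 Balanced problems

Balance allows the population to follow any burst while advancing toward each binding wall by no more than the Gaussian action of that burst.

**Lemma 5.2.** Suppose that the problem is balanced, and let $\tau'>0$. For $x\in\mathbb R^I_+$, put
$$
\mathcal I(x)=\sum_{j:\,x_j>0}\frac{(x_j+a_j\tau'/2)^2}{2a_j\tau'} .
$$
There is a Borel map $\Theta:\mathbb R^I_+\to\mathbb R^n$ such that
$$
\Theta(x)+\tau'v\in K,\qquad x_j\le p_j\cdot\Theta(x)\le\mathcal I(x)\quad\text{for } j\in I .
$$

*Proof.* If this linear system has no solution, Farkas' lemma gives $\theta,\eta\ge0$ with $\sum_j(\theta_j-\eta_j)p_j\in K^*$ and
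$$
\sum_j\eta_j(x_j+a_j\tau'/2)>\sum_j\theta_j\big(\mathcal I(x)+a_j\tau'/2\big).
$$
If $\theta=0$, pairing with $v$ gives $\eta=0$, which is impossible. So we may normalize $\sum_j\theta_j=1$. Apply Young's inequality to the terms with $x_j>0$. The left side is then at most
$$
\mathcal I(x)+\frac{\tau'}2\sum_ja_j\max(\eta_j,\eta_j^2),
$$
which contradicts (2.4). The solution of least norm is Borel in $x$. ∎

**Lemma 5.3.** Suppose that the problem is balanced and Assumption 2 holds. For every $\delta\in(0,1)$,
$$
V_N\le T\Lambda(\log N+3\delta\log\log N)+O(1).
$$

*Proof.* Constants may depend on $\delta$. Define $H$ by $H=\log N+3\delta L$, and set
$$
H_0=H-\delta L,\quad \tau=L^{1/2},\quad \varepsilon=L^{-1/8},\quad \nu=\lceil L^{3/4}\rceil,\quad M_0=\lceil5/\delta\rceil .
$$
Thus $Ne^{-H_0}=H^{-2\delta}$. *Date $k$* means time $k\tau$. We use Lemma 5.2 with $\tau'=(1-\varepsilon)\tau$, and construct a scaled control satisfying (3.2).

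*Step 1: escape directions.* Let $w_j=\nabla\psi(p_j)=\sigma\sigma^\top p_j-v$. For $j\in I$ and $p\in D^\circ\cap K^*$, we have $\psi(p)\le0=\psi(p_j)$. This gives
$$
(p-p_j)\cdot w_j\le-\tfrac12|\sigma^\top(p-p_j)|^2 .
$$
As $p_j\in\operatorname{int}K^*$, it follows that $p_j$ is the unique maximizer of $p\cdot w_j$ over all of $D^\circ$.

Let $O_j$ be the set of $x$ for which $p_j$ is the unique maximizer of $p\cdot x$ over $D^\circ$. These are disjoint open cones, and $\rho(x)=p_j\cdot x$ on $O_j$. For $j\in I$, choose a closed cone $\Gamma_j\subset O_j\cup\{0\}$ with $w_j$ in its interior.

*Step 2: the control.* Step 3 defines an adapted target $(u_k)$ with $u_0=0$ such that, on every path,
$$
|u_k|\le CL,\qquad u_{k+1}-u_k+(1-\varepsilon/2)\tau v\in K. \tag{5.1}
$$
All agents start as *regular*, and date $0$ counts as a reset. At date $k\ge1$, a regular agent located at $x$ is treated as follows.

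- If $u_k-x\in K$, it is *reset*, that is, pushed to $u_k$.
- Otherwise, if $\rho(x)\ge H/2$ and $x\notin\bigcup_{j\in I}\Gamma_j$, it becomes *exceptional*. It is pushed by $\Pi(x)$ and thereafter follows Lemma 3.4, applied to its subsequent noise.
- In all other cases it is not pushed.

*Step 3: the target.* Block $b\ge0$ consists of the dates $b\nu,\dots,(b+2)\nu$. After the pushes at date $b\nu$, give *type $j$* to each regular agent in $\Gamma_j\setminus\{0\}$. For an agent of type $j$, set
$$
Z^i_t=p_j\cdot\big(U^i_{b\nu\tau}+B^i_t-B^i_{b\nu\tau}\big)-H_0 .
$$
Summing over the agents that have a type, define
$$
\omega(z)=e^z\min(1,e^{z+L^2}),\qquad
h_b=\min\Big\{6L,\ \log\Big(1+H^\delta\sum_i\omega(Z^i_{b\nu\tau})\Big)\Big\}.
$$
Such an agent is *flagged* at the first time in the block when $Z^i_t\ge h_b$. The *leaders* at date $k$ are the agents flagged by time $k\tau$, keeping only the first $M_0$ and breaking ties by label.

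Let $x_{k,j}$ be the maximum of zero and the increments $Z^i_{(k+1)\tau}-Z^i_{k\tau}$ of the leaders of type $j$. Define $u^b$ by
$$
p_j\cdot u^b_{b\nu}=h_b\quad(j\in I),\qquad u^b_{k+1}=u^b_k+\Theta(x_k).
$$
The increment is replaced by zero if $\sum_{l=b\nu}^k\mathcal I(x_l)>6L$. Let $\Sigma_b$ be the sum of $\mathcal I(x_k)$ over the $2\nu$ increments of the block. Then
$$
0\le h_b\le p_j\cdot u^b_k\le h_b+(\Sigma_b\wedge6L). \tag{5.2}
$$
Since the binding walls form a basis, $|u^b_k|\le CL$.

With $u^{-1}=0$, interpolate between the blocks by
$$
u_k=(1-l/\nu)\,u^{b-1}_k+(l/\nu)\,u^b_k,\qquad k=b\nu+l,\quad0\le l\le\nu .
$$
Block $b$ has weight zero at its first date, so the construction is not circular. Each increment of $u$ is a point of $K-\tau'v$ plus an error of size $O(L/\nu)=o(\varepsilon\tau)$. Since $v\in\operatorname{int}K$, (5.1) follows.

*Step 4: the target keeps up with the leaders.* We claim that, with probability $1-O(H^{-3})$, in every block starting by time $S$, every agent of type $j$ satisfies
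$$
Z^i_t\le p_j\cdot u^b_k+2L^{7/8}
\qquad\text{for } k\tau\le t<(k+1)\tau,\quad b\nu\le k<(b+2)\nu. \tag{5.3}
$$

Given $\mathcal F_{k\tau}$, the variable $2(1-\varepsilon)\mathcal I(x_k)$ is at most a sum of $M_0$ squares of independent standard Gaussians. Hence
$$
\mathbb E\big[e^{(1-2\varepsilon)\Sigma_b}\mid\mathcal F_{b\nu\tau}\big]\le\varepsilon^{-M_0\nu}=H^{o(1)} .
$$
Together with (5.2), this gives
$$
\mathbb P(\Sigma_b>6L)\le H^{-5},\qquad \mathbb Ee^{p_j\cdot u^b_k}\le H^{o(1)}\,\mathbb Ee^{h_b}. \tag{5.4}
$$

Next, $\omega(z)\wedge H^6\le e^z\min(1,e^{L^2-|z|})$. The first bound of Lemma 4.1 therefore shows that
$$
\sum_{k\ge0}\mathbb E\big[\omega(z+p_j\cdot B_{k\tau})\wedge H^6\big]\le CL^2e^z
\qquad\text{for } z\in\mathbb R,\ j\in I .
$$
At date $k$, a regular agent last reset at date $l$ is located at $u_l+B^i_{k\tau}-B^i_{l\tau}$. Sum over all possible $i,j,l$ and use (5.4). The finite quantity $\mathcal S=\sum_b\mathbb Ee^{h_b}$ then satisfies
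$$
\mathcal S\le CH^2+CL^2H^\delta Ne^{-H_0}\sum_{j\in I}\sum_{l\tau\le S}\mathbb Ee^{p_j\cdot u_l}
\le CH^2+H^{-\delta+o(1)}\mathcal S .
$$
Thus $\mathcal S\le CH^2$. In particular, $h_b<6L$ for all $b$ with probability $1-O(H^{-4})$.

Now condition on $\mathcal F_{b\nu\tau}$ and suppose that $h_b<6L$. For an agent of type $j$, the processes $e^{Z^i_t}$ and $e^{2Z^i_t-a_jt}$ are martingales, and $2a_j\nu\tau\le L^2$. So agent $i$ is flagged with probability at most $e^{-h_b}\omega(Z^i_{b\nu\tau})$. These probabilities sum to at most $H^{-\delta}$, and the events are independent. Hence nobody is flagged initially, and more than $M_0$ agents are flagged with probability at most $H^{-5}$.

By the strong Markov property, the probability that some $Z^i$, after its flagging, moves by more than $L^{7/8}$ within a time $\tau$ in the block is at most $C\nu e^{-cL^{5/4}}$.

Outside these events, $Z^i\le h_b$ before flagging, and $Z^i\le h_b+L^{7/8}$ until the first date at which $i$ is a leader. From that date on, $Z^i_{k\tau}-p_j\cdot u^b_k$ is nonincreasing by Lemma 5.2. A union bound over the $O(H^2)$ blocks proves (5.3).

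*Step 5: exceptional agents.* Suppose that an agent last reset at date $l$ becomes exceptional at date $k$. Put $t=(k-l)\tau$ and $y=B^i_{k\tau}-B^i_{l\tau}$. Recall that $w_j\in\operatorname{int}\Gamma_j$ for $j\in I$, and $w_0=-v\in-\operatorname{int}K$. The rules of Step 2 and the bound $|u|\le CL$ imply
$$
|y|\ge cH,\qquad |y-tw_j|\ge c(|y|+t)\quad\text{for } j\in I\cup\{0\}. \tag{5.5}
$$
Weighting the law of $y$ by $e^{p_j\cdot y}$ gives $e^{t\psi(p_j)}$ times the Gaussian law with mean $tw_j$ and covariance $t\sigma\sigma^\top$.

For $j\in I\cup\{0\}$, the set (5.5) has weighted mass at most $Ce^{-cH}$. The same bound holds for the other vertices. Indeed, when $t/H$ is below a small constant we use $|y|\ge cH$, and otherwise we use $\psi(p_j)<0$. Consequently $\mathbb E[e^{r(y)};(5.5)]\le Ce^{-cH}$.

After the push $\Pi$, the agent has $\rho\le r(y)+CL$. Apply Lemma 3.4, sum over $k$ and $l$, and use Markov's inequality. For some $c_2>0$, with probability at least $1-e^{-c_2H}$,
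$$
\sum_i\sup_{t\le S}\Big(e^{\rho(U^i_t)}\,\mathbf 1\{i\text{ is exceptional at }t\}\Big)\le Ne^{-c_2H}.
$$
On this event the exceptional agents form a fraction at most $e^{-c_2H}$ of the population, and they satisfy $\rho(U^i_t)\le(1-c_2)H$.

*Step 6: the mean and the constraint.* Suppose that a regular agent at date $k$ was last reset at $l<k$. It was not reset at $k$, so (5.1) implies
$$
|W^i_{k\tau}-W^i_{l\tau}|\ge c\varepsilon(k-l)\tau .
$$
Call this event $E^i_{k,l}$. For $k\tau\le t<(k+1)\tau$, every regular agent therefore has $|U^i_t-u_k|$ bounded by
$$
\sup_{0\le s\le\tau}|B^i_{k\tau+s}-B^i_{k\tau}|+\sum_{l<k}\big(CL+|B^i_{k\tau}-B^i_{l\tau}|\big)\mathbf 1_{E^i_{k,l}} .
$$
These bounds are independent and identically distributed over $i$. Their $L^2$ norms are at most $C\tau$, because $\mathbb P(E^i_{k,l})\le Ce^{-c(k-l)L^{1/4}}$. By Chebyshev's inequality and Step 5, with probability $1-o(H^{-3})$,
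$$
|\bar U_t-u_k|\le C\tau\qquad\text{for all }k\text{ and } k\tau\le t<(k+1)\tau,\ t\le S. \tag{5.6}
$$
With probability $1-o(H^{-3})$, moreover, no $B^i$ moves by more than $H^{2/3}$ within a time $2\nu\tau$ before $S$.

Work on the intersection of all these good events. Since $|\bar U_t|\le CL$, the corridor constraint holds for exceptional agents and for agents with $\rho(U^i_t)\le3H/4$.

Consider any other agent, with $k\tau\le t<(k+1)\tau$ and $b\nu\le k<(b+1)\nu$. It cannot have been reset at any date from $(b-1)\nu$ on. At the first dates of blocks $b-1$ and $b$, it was thus within $O(H^{2/3})$ of $U^i_t$. By Steps 1 and 2, it has the same type $j$ in both blocks, and $U^i_t-\bar U_t\in O_j$. Averaging (5.3) over the two blocks and using (5.6), we obtain
$$
\rho(U^i_t-\bar U_t)=p_j\cdot(U^i_t-\bar U_t)\le H_0+2L^{7/8}+C\tau\le H .
$$
Lemma 3.3 completes the proof. ∎

Theorem 4.5 and Lemmas 5.1 and 5.3 now give the dichotomy.

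**Theorem 5.4.** Let Assumption 1 hold.

(i) If the problem is not balanced, then $V_N-T\Lambda\log N\asymp\log\log N$.

(ii) If Assumption 2 also holds, then $V_N-T\Lambda\log N=o(\log\log N)$ if and only if the problem is balanced.

### 5.3 The planar case and the interbank model

**Corollary 5.5.** Let $n=2$, let Assumptions 1 and 2 hold, and label the vertices so that $I=\{1,2\}$. Then $V_N-T\Lambda\log N=o(\log\log N)$ if and only if $K$ contains a nonzero vector $e$ with
$$
\frac{p_1\cdot e}{|\sigma^\top p_1|}=\frac{p_2\cdot e}{|\sigma^\top p_2|}.
$$

*Proof.* Suppose that $e$ exists, and normalize it by $p_j\cdot e=\sqrt{a_j}$. To check (2.4), we may assume by symmetry that $\eta_1>1$. Pairing with $e$ gives
$$
\eta_1\sqrt{a_1}\le\theta_1\sqrt{a_1}+(\theta_2-\eta_2)\sqrt{a_2}.
$$
This forces $\eta_2<\theta_2\le1$. The Cauchy–Schwarz inequality then gives $\eta_1^2a_1\le\theta_1a_1+(\theta_2-\eta_2)a_2$, as required.

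Suppose that no such $e$ exists. After relabelling, $p_2/\sqrt{a_2}-p_1/\sqrt{a_1}$ lies in $\operatorname{int}K^*$. Hence $p_2-\eta_1p_1\in K^*$ for some $\eta_1>\sqrt{a_2/a_1}$. The pair $\theta=(0,1)$, $\eta=(\eta_1,0)$ violates (2.4). ∎

**Example 5.6.** For $1\le s\le3$, let $\sigma$ be the identity and
$$
D=[-8,1]\times[-8,\tfrac12],\qquad G=\begin{pmatrix}2&1\\ s&3\end{pmatrix},\qquad \gamma=(4+s,\,5).
$$
Then $q=(2,1)$. The nonzero vertices are $(1,0)$, $(0,2)$, $(3,-1)/11$ and $(-s,2)/(8s+1)$. The minimizer of (2.3) is $v=(\frac12,1)$, and only the first two constraints are tight. Assumption 2 holds, and $\Lambda=2$ for every $s$. The bisector $(1,1)$ lies in $K$ exactly when $s\le2$. Thus $V_N-2T\log N$ is $o(\log\log N)$ for $s\le2$, and has exact order $\log\log N$ for $s>2$.

We finish with the $N$-bank version of the example in [3]:
$$
dX^i_t=\alpha_0(\bar X_t-X^i_t)\,dt+\sigma\,dW^i_t+d\zeta^i_t,\qquad X^i_{0-}=0,
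\qquad |\kappa\bar X_t-X^i_t|\le c_0. \tag{5.7}
$$
Here time is unscaled. The running cost is $\beta_0(\bar X_t-X^i_t)^2$ and the control cost is $\gamma\zeta^i_T$. All parameters are positive.

In the mean-field version, the constraint bounds the drift by $2\alpha_0c_0$. The proof of Proposition 3.1 then shows that no nondecreasing control is admissible, whatever the value of $\kappa$. The finite system behaves as follows; the proof is in the Appendix.

**Proposition 5.7.**

(i) If $\kappa=1$, then
$$
V_N=\frac{\gamma\sigma^2T}{2c_0}\big(\log N+\log\log\log N\big)+O(1).
$$

(ii) If $0<\kappa<1$, put
$$
s_*=\frac{c_0^2(1+\kappa)}{2\sigma^2(1-\kappa)} .
$$
The supremum over controls of the probability that the constraint in (5.7) holds on $[0,s/\log N]$ tends to $1$ for $s<s_*$, and to $0$ for $s>s_*$.

**Remark 5.8.** We have not determined the coefficient of $\log\log N$ in the unbalanced case. For a general balanced problem satisfying Assumption 2, we only locate the remainder between $T\Lambda\log\log\log N-C$ and $o(\log\log N)$. Without Assumption 2, one outlying agent may press on several walls at once, and we do not claim that balance remains sufficient.

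## Appendix: Proofs of Auxiliary Results

*Proof of Lemma 3.2.* Choose $k_0\in K$ such that $k_0+y\in K$ whenever $|y|\le M$. If $X$ is admissible, then $X^i_t+(1+t)k_0$ is admissible for the problem with zero data. Its cumulative push is
$$
G\zeta^i_t+(k_0+\xi^i)+\int_0^t(k_0+b)\,ds .
$$
Conversely, add $(1+t)k_0$ to an admissible solution with zero data and control $\zeta$, and choose a constant regular control. The result solves (2.1) with cumulative push
$$
G\zeta^i_t+(k_0-\xi^i)+\int_0^t(k_0-b)\,ds,
$$
where $b$ is evaluated along the shifted process. A common shift preserves (2.2), and both operations change the cost by $O(1)$.

With zero data the cost is $q\cdot\mathbb E\bar X_T$. The substitution $U^i_t=HX^i_{t/H^2}-tv$ gives (3.1). ∎

*Proof of Lemma 3.3.* Since $v\in\operatorname{int}K$, a configuration satisfying the corridor constraint can be *gathered*: all agents can be pushed to the point $\bar U+C_1Hv$.

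Follow the given control strictly before the infimum $\vartheta$ of the times at which (3.2) fails. The left limit at $\vartheta$ still satisfies (3.2), with the convention $U_{0-}=0$. At $\vartheta$, replace the prescribed push by a gathering. Afterwards, gather whenever some $\sigma W^i$ has moved by $c_1H$ since the last gathering, where $D$ contains the ball of radius $2c_1$. The corridor constraint now always holds.

Given the past, the next gathering is more than one time unit away with probability at least $1-CNe^{-cH^2}\ge1/2$. Given $\mathcal F_\vartheta$, the expected number of gatherings is therefore $O(S)$. Each one, together with the subsequent free motion, adds at most $CH$ to $q\cdot\bar U$. Hence
$$
\mathbb E(q\cdot\bar U_S)^+\le CH+CH^3\,\mathbb P(\vartheta\le S)\le CH .
$$
The control is integrable because $q\in\operatorname{int}K^*$, so (3.1) applies. For fixed $N$, taking $H$ large and gathering from time zero shows that $V_N<\infty$. ∎

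*Proof of Lemma 4.1.* Let $\tilde\beta$ be a Brownian motion with drift $+1/2$. By exponential tilting, the first sum is the expected number of $t\in\mathbb T$ with $\tilde\beta_t-x(t)\in A$. After the first such visit, another visit at lag $u$ requires a centred Gaussian of variance $u$ to be at most $1-u/4$. This has probability at most $Ce^{-u/32}$, which is summable over lags with gaps at least one.

The second bound follows from
$$
e^x\mathbf 1\{\beta>x\}\le e^\beta\sum_{k\ge0}e^{-k}\,\mathbf 1\{\beta-x\in[k,k+1]\}. \qquad ∎
$$

*Proof of Proposition 5.7(i).* Here $\Lambda=\gamma\sigma^2/(2c_0)$, so Theorem 4.5 gives the lower bound. For the upper bound, pass to zero data and change units so that $\sigma=c_0=1$ and $v=1/2$. Define $H$ by $Ne^{-H}=\epsilon/L$, with a small fixed $\epsilon>0$.

On the magnified scale, define a nondecreasing floor recursively by
$$
m_t=\max\Big(0,\ \sup\{m_s+W^i_u-W^i_s-H:\ i\le N,\ 0\le s\le u-1,\ u\le t\}\Big).
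$$
Let $U^i_t=B^i_t+\sup_{s\le t}(m_s-W^i_s)$. With probability $1-o(H^{-2})$, no $W^i$ moves by $H$ within one time unit before $S$. On this event $m_t\le U^i_t+t/2\le m_t+H$, so the corridor constraint holds.

It remains to bound $z_k=m_k-k/2$ for integers $k\le S+1$. We use fractional moments, as is customary for directed polymers (see [7]). Let $O^i_k$ be the oscillation of $W^i$ on $[(k-1)^+,k]$. Then
$$
z_k\le\max\Big(z_{k-1}-\tfrac12,\ \max_{l<k}(z_l+\xi_{l,k})\Big),
\qquad
\xi_{l,k}=\max_i\big(O^i_l+B^i_{k-1}-B^i_l+O^i_k\big)-H .
$$
Let $\Omega_l$ be the event that $\sum_ie^{O^i_k}\le2N\,\mathbb Ee^{O^1_1}$ for all $k\le l$. By Chebyshev's inequality, $\mathbb P(\Omega_l^c)\le Cl/N$. On $\Omega_l$, Lemma 4.1 with a constant function gives
$$
\sum_{k>l}\mathbb P(\xi_{l,k}>x\mid\mathcal F_l)\le CNe^{-H-x}=C\epsilon e^{-x}/L .
$$
With $\theta=1-1/L$ and $\epsilon$ small, it follows that on $\Omega_l$,
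$$
\sum_{l<k\le S+1}\mathbb E[e^{\theta\xi_{l,k}}\mid\mathcal F_l]
\le(S+1)e^{-3\theta L}+\frac{C\epsilon}L\int_{-3L}^\infty e^{-x/L}dx\le\frac1{10}.
$$
The finite sum $\mathcal S=\sum_{k\le S+1}\mathbb E[e^{\theta z_k};\Omega_k]$ thus satisfies $\mathcal S\le1+(e^{-\theta/2}+\frac1{10})\mathcal S$, and is bounded. Hence $\max_kz_k\le H$ with probability $1-o(H^{-2})$, and Lemma 3.3 applies. Finally, $H=\log N+\log\log\log N+O(1)$. ∎

*Proof of Proposition 5.7(ii).* Measure time in units of $1/\log N$. Put $A=c_0/(1-\kappa)$, so that $A^2(1-\kappa^2)=2\sigma^2s_*$.

Let $s>s_*$ and $u=A-\bar X$. Then $u(0)\le A$. While the constraint holds, we have $u\ge0$, $X^i\le A-\kappa u$ and $|X^i-\bar X|\le2c_0$. In particular, the integrated drift is $o(1)$.

Fix $\epsilon>0$ and an integer $k_1$. Put $d_k=s(1-\kappa^2)\kappa^{2k}$ and $s_k=\sum_{l<k}d_l<s$. If the constraint holds at time $s_k$, at least $N\epsilon/(2c_0+\epsilon)$ agents satisfy $X^i\ge\bar X-\epsilon$. With conditional probability tending to one, one of them has a noise increment at least $\sigma\sqrt{2d_k}-\epsilon$ on $[s_k,s_{k+1}]$. Outside an event of vanishing probability, survival until $s$ therefore implies
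$$
u(s_k)\ge\kappa u(s_{k+1})+\sigma\sqrt{2d_k}-3\epsilon\qquad\text{for } k<k_1 .
$$
Iterating gives
$$
A\ge(1-\kappa^{2k_1})A\sqrt{s/s_*}-3\epsilon/(1-\kappa),
$$
which is false for $k_1$ large and $\epsilon$ small.

Now let $s<s'<s_*$. Put $A'=A\sqrt{s'/s_*}$ and $m(t)=A'(1-\sqrt{1-t/s'})$. By the Cauchy–Schwarz inequality,
$$
m(t')+\sigma\sqrt{2(t-t')}\le\kappa m(t)+(1-\kappa)A'\qquad\text{for } 0\le t'\le t\le s .
$$
Let $\epsilon=(1-\kappa)(A-A')/2$. With probability tending to one, every noise increment over every $[t',t]\subset[0,s]$ is at most $\sigma\sqrt{2(t-t')}+\epsilon$. This follows from Gaussian tail bounds on a fixed fine partition and the reflection principle between its points.

Reflect each driftless agent upward at $m$. On this event,
$$
m(t)\le X^i_t\le\kappa m(t)+c_0-\epsilon\qquad\text{for all } i\le N,\ t\le s .
$$
These inequalities imply $-\kappa c_0\le X^i_t-\kappa\bar X_t\le c_0-\epsilon$. As in Lemma 3.2, the mean reversion can be absorbed into the control by adding a common shift, which here is $o(1)$. The constraint in (5.7) is preserved. ∎
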